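\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}

\title{Two Laws and No Others:\\ The Slow Trajectories of Gradient Descent in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Guo and Fattahi observed that neural networks learn almost monotonically in a basis derived from the conjugate kernel after training. We determine how much of this structure is forced by gradient descent on the $\ell_2$-loss. Call a trajectory \emph{slow} if its duration is long compared with the squared norm of the last layer. In any network whose last layer is linear, a slow trajectory obeys two elementary laws: the loss does not increase, and the residual is uncorrelated with every output. Our main theorem is that, with at least two outputs, there is no further law. Given the labels and any continuous curve of predictions that starts at zero and obeys both laws, there are inputs on which a randomly initialized two-layer convolutional network, after an initial plateau, follows that curve on the prescribed schedule and to any accuracy. As a consequence, we characterize the after-kernel coefficients: each stays between zero and its final value, one weighted sum of them increases, and they are otherwise arbitrary. We also obtain runs that are arbitrarily far from monotone in every orthonormal basis.
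\end{abstract}

\section{Introduction}
Trajectory analysis explains the success of gradient descent (GD) by describing the path that it takes. In many solved models this path is orderly. Linear networks on whitened data learn their singular modes one after another \citep{saxe}, and similar pictures hold for orthogonal tensors and orthogonal teacher networks \citep{ge,ren,yarotsky}. \citet{ma} proposed a common explanation: in a suitable orthonormal function basis, each coefficient of the model moves almost monotonically to its target. They proved convergence under a gradient independence condition on the basis and a gradient dominance condition on the coefficients. They also found a basis that works empirically for deep networks, across architectures, data sets and solvers. It is built from the conjugate kernel after training, and we call it the \emph{after-kernel basis}.

Is this monotonicity a property of the algorithm or of the data? One counterexample would not settle the question, since another basis or a weaker notion of order might survive it. We therefore ask for the whole set: \emph{which curves in function space are trajectories of GD?} We answer this question for slow trajectories.

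\paragraph{Motivating example:} Take a classification problem and split its examples into two halves. Imagine a network that first fits the first half and outputs zero on the second. It then forgets the first half while it learns the second, repeats this exchange a hundred times at regular intervals, and finally fits everything. Our theorem shows that, on suitable inputs with these labels, a two-layer convolutional network does this. It is trained by full-batch GD from random initialization, with a small constant step-size and any prescribed number of filters. Its loss decreases throughout.

\subsection{Main Contributions}
\begin{itemize}
\item[-] {\bf A characterization of slow trajectories:} A curve is a slow trajectory of some network if and only if it obeys the two laws. Two-layer convolutional networks already realize all such curves, including their time parametrization (Theorem~\ref{thm:main}). We choose only the inputs. The labels, activation, width and law of the initialization are given.
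\item[-] {\bf The monotone part of the after-kernel coefficients:} One weighted sum of these coefficients is monotone for every architecture. The individual coefficients can follow any curve in a box that respects this constraint (Theorem~\ref{thm:ack}).
\item[-] {\bf No other measure of progress:} Every quantity that is computed from the predictions and is monotone along all slow trajectories is a function of the loss. Choosing the basis after seeing the run does not restore monotonicity (Theorem~\ref{thm:nobasis}).
\end{itemize}
Related work is discussed in Appendix~\ref{app:related}.

\section{General Framework: Slow Trajectories}
Fix labels $y_1,\dots,y_n$ that span $\R^K$, and put $Y=n^{-1/2}[y_1,\dots,y_n]$. We identify a predictor with the matrix of its values, normalized in the same way. The Frobenius norm $\norm{\cdot}$ is then the $L^2$-norm for the uniform distribution on the examples.

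A \emph{data set with labels $Y$} consists of $kn$ examples, for some $k\ge1$. Each $y_i$ is used $k$ times, and the inputs are arbitrary. A matrix $F\in\R^{K\times n}$ defines a predictor on such a data set by giving the same value to all $k$ copies. This convention preserves norms and products $FG^\top$.

We consider models $f_\theta(x)=A\psi_W(x)$, where $\theta=(A,W)$ and $\psi_W$ is any feature map that is continuously differentiable in $W$. They are trained by gradient flow, the small-step limit of GD:
\begin{equation}
\dot\theta=-\nabla\cL(\theta),\qquad \cL(\theta)=\tfrac12\norm{f_\theta-Y}^2. \tag{GF}\label{GF}
\end{equation}
Throughout, a \emph{curve} is a continuous map $F:[0,1]\to\R^{K\times n}$ with $F(0)=0$.

\begin{definition}[Slow trajectory]\label{def:slow}
A run of \eqref{GF} \textbf{$\varepsilon$-follows} a curve $F$ on the window $[t_0,t_0+T]$ if
\[
\norm{f_{\theta(t_0+sT)}-F(s)}\le\varepsilon\quad\text{and}\quad \norm{A(t_0+sT)}^2\le\varepsilon T\qquad\text{for all }s\in[0,1].
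\]
The curve is a \textbf{slow trajectory} if, for every $\varepsilon>0$, it is $\varepsilon$-followed by a run of some model on some data set with labels $Y$.
\end{definition}

\begin{definition}[Admissible curve]
A curve $F$ is \textbf{admissible} if
\begin{align}
&\norm{Y-F(s)}\text{ is nonincreasing in }s,\tag{descent}\\
&(Y-F(s))F(s)^\top=0\text{ for all }s.\tag{orthogonality}
\end{align}
\end{definition}
We write $\cT=\{F:(Y-F)F^\top=0\}$. On $\cT$ we have $\norm{Y-F}^2=\norm Y^2-\norm F^2$, so descent means that $\norm{F(s)}$ is nondecreasing.

\begin{example}[Least-squares fits]\label{ex}
For every orthogonal projection $\Pi$ of $\R^n$, the matrix $Y\Pi$ lies in $\cT$. Thus $\cT$ contains the least-squares fit on any collection of features. It also contains the predictor $Y_S$ that is exact on a set $S$ of examples and zero elsewhere.
\end{example}

\begin{proposition}[The two laws]\label{prop:laws}
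Every slow trajectory is admissible.
\end{proposition}

For the converse we use a two-layer convolutional network (CNN). An input is a signal $x:\mathbb{Z}_N\to\R^d$ with $d$ channels. The network has $m$ filters and a fully connected last layer:
\begin{equation}
f_\theta(x)=\sum_{j=1}^m\sum_{l\in\mathbb{Z}_N}A_{j,l}\;g\Big(\sum_{l'\in\mathbb{Z}_N}\langle W_{j,l'},x(l+l')\rangle\Big),\qquad A_{j,l}\in\R^K,\quad W_{j,l'}\in\R^d. \tag{CNN}\label{CNN}
\end{equation}

\begin{assumption}[Network and initialization]\label{ass}
We have $K\ge2$, $N\ge2K+5$ and $m\ge1$. The activation $g$ is $C^2$, with $g(0)=0$ and $g'(0)\ne0$. For each $d$, the initial point $\theta_0$ is drawn from a given law that has a density.
\end{assumption}
This covers $\tanh$, GELU, SiLU and the identity, with Gaussian or uniform initialization of any scale.

\begin{theorem}[Every admissible curve is a trajectory]\label{thm:main}
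Suppose that Assumption~\ref{ass} holds. Let $F$ be admissible and let $\varepsilon>0$. There exist a number of channels $d$, a data set with labels $Y$, and $T>0$ with the following property. With probability at least $1-\varepsilon$ over $\theta_0$, there is a time $t_0$ such that \eqref{GF} on \eqref{CNN}
\begin{itemize}
\item satisfies $\norm{f_{\theta(t)}}\le\varepsilon$ for $0\le t\le t_0$, and
\item $\varepsilon$-follows $F$ on $[t_0,t_0+T]$.
\end{itemize}
The same holds for GD with any sufficiently small constant step-size $\eta$, with iteration $i$ placed at time $i\eta$. In particular, a curve is a slow trajectory if and only if it is admissible.
\end{theorem}

The data set is chosen before $\theta_0$ is drawn. Since Proposition~\ref{prop:laws} holds for every model above, depth, skip connections and attention produce no slow trajectory that a two-layer CNN cannot reproduce on other inputs.

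The proof has three ingredients. First, on small inputs the CNN behaves like a sum of $K+2$ rank-one linear networks, one for each frequency present in the data. Second, $K+2$ directions in $\R^K$ carry a projective invariant $\chi$. Linear constraints imposed by the data force the weights to compute the powers of $\chi$, which confines the features to a prescribed polynomial curve. Orthogonality makes this curve the floor of a valley of the loss, and descent makes the floor slope downward. Third, we force two further weights to turn rapidly on a circle as $\chi$ advances. This makes the valley very long in parameter space. The flow therefore stays on its floor, and the rate of turning sets the schedule.

\paragraph{What does Theorem~\ref{thm:main} say about real data?} Our inputs are engineered. They have many channels, small norm and a badly conditioned covariance, and the plateau $t_0$ may be much longer than $T$. The theorem therefore does not contradict the measurements of \citet{ma} on image data. It shows that an explanation of those measurements must use a property of the inputs. We do not characterize fast transients, and we do not prove the converse for scalar outputs, ReLU activations, fully connected networks or adaptive solvers.

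\section{Applications}
We suppose in this section that Assumption~\ref{ass} holds and that $n>2K$. The latter can be arranged by repeating the labels.

\subsection{The After-Kernel Basis}
\citet{ma} define their basis in two steps. They orthonormalize the final features, and then take the singular value decomposition of the last layer in these coordinates. The result is a singular value decomposition $\sum_i\sigma_iu_iv_i^\top$ of the final prediction matrix. The basis functions are $\phi_i=u_iv_i^\top$, and the coefficients of a predictor $f$ are $\beta_i=\langle f,\phi_i\rangle$.

\begin{theorem}\label{thm:ack}
Let $\sigma_1\ge\dots\ge\sigma_K>0$ be the singular values of $Y$. The after-kernel coefficients of a slow trajectory that ends at $Y$ satisfy
\begin{equation}\label{eq:box}
\beta_i(0)=0,\qquad\beta_i(1)=\sigma_i,\qquad 0\le\beta_i(s)\le\sigma_i,\qquad \sum_i\sigma_i\beta_i(s)\text{ is nondecreasing.}
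\end{equation}
Conversely, let $\beta:[0,1]\to\R^K$ be continuous and satisfy \eqref{eq:box}, and let $\varepsilon>0$. The data set in Theorem~\ref{thm:main} can be chosen so that, with probability at least $1-\varepsilon$, the final model $f_{\theta(t_0+T)}$ is within $\varepsilon$ of $Y$ and, in its after-kernel basis, the coefficients of $f_{\theta(t_0+sT)}$ are within $\varepsilon$ of $\beta(s)$ for all $s$.
\end{theorem}
The weighted sum in \eqref{eq:box} equals $\norm Y^2-2\cL$. Hence the only monotonicity that the algorithm guarantees is that of the loss.

\subsection{Other Bases and Other Measures of Progress}
\begin{proposition}[Any order of learning]\label{prop:order}
Let $F_1,\dots,F_J\in\cT$ have nonincreasing losses. Then some slow trajectory visits them in this order and ends at $Y$.
\end{proposition}
For one-hot labels, Example~\ref{ex} shows that the set of fitted examples can run through any sequence of subsets of nondecreasing size. The rank of the predictor can also fall: a network may fit one example from each class and later fit $K$ examples from a single class. Incremental learning is thus a property of the data as well.

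\begin{theorem}\label{thm:nobasis}
\begin{itemize}
\item[(a)] If $\Phi:\cT\to\R$ is nondecreasing along every slow trajectory, then $\Phi$ is a nonincreasing function of the loss.
\item[(b)] Let the labels be one-hot, let $n$ be even, and fix $J\ge1$ and $0<\varepsilon\le1/4$. On some data set with labels $Y$, with probability at least $1-\varepsilon$, the CNN moves from within $\varepsilon$ of $0$ to within $\varepsilon$ of $Y$, and every orthonormal basis $\{\phi_i\}$ of the space of predictors satisfies
\[
\Big(\sum_i \operatorname{TV}\big(t\mapsto\langle f_{\theta(t)},\phi_i\rangle\big)^2\Big)^{1/2}\ge J/2,
\]
where $\operatorname{TV}$ is the total variation over the run.
\end{itemize}
\end{theorem}
Monotone coefficients would make the left-hand side at most $1+2\varepsilon$. Under the gradient independence condition of \citet{ma}, gradient flow gives $\dot\beta_i=(\beta_i^\star-\beta_i)\norm{\nabla\beta_i}^2$ with $\beta_i^\star=\langle Y,\phi_i\rangle$, so each coefficient is monotone. For $J\ge4$, no basis satisfies that condition on these runs.

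\appendix
\section{Related Work}\label{app:related}
\paragraph*{Orderly trajectories.} The after kernel was studied by \citet{long}. \citet{atanasov} showed that, in linear networks with small initialization and whitened data, the kernel aligns with the task before the loss falls, and that anisotropic data can weaken this effect. \citet{martin} study it in high dimension. The results of \citet{ge}, \citet{ren} and \citet{yarotsky} on incremental learning concern orthogonal targets.

\paragraph*{Non-monotone trajectories.} Several particular effects are known. Examples can be forgotten during training \citep{toneva}, coordinates of a diagonal linear network can become inactive again \citep{pesme}, and training accuracy can rise, fall and recover \citep{gusev}. We know of no earlier characterization of the set of possible trajectories.

\paragraph*{Universality theorems.} The closest result in spirit is that of \citet{gps}, who showed that GMRES can produce any nonincreasing sequence of residual norms. \citet{abbe} emulate learning algorithms by designing the network and its initialization, and \citet{chatz} encode computations in the sequence of examples shown to online GD. \citet{bert} prove algebraic universality for the global minimizers of two-layer networks. Our theorem concerns the path of full-batch training from a random start.

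\paragraph*{Techniques.} Proposition~\ref{prop:laws} is elementary and is related to the stationarity identities of \citet{yaida}. The Fourier decomposition of linear CNNs appears in \citet{guna}, and the conservation of balance in \citet{du}. Lemma~\ref{lem:small} adapts the small-initialization limit of \citet{li}. Computing with configurations of lines goes back to von Staudt; see \citet{mnev}. The last step in the proof of Proposition~\ref{prop:design} uses the energy-dissipation method of \citet{ss}.

\section{Proofs for General Framework}
\subsection{Proof of Proposition~\ref{prop:laws}}
Consider a run that $\varepsilon$-follows $F$, and write $f_\theta=A\Psi$, where $\Psi$ is the normalized feature matrix. Then $\dot A=(Y-f_\theta)\Psi^\top$, so $(Y-f_\theta)f_\theta^\top=\dot AA^\top$. Since $\norm{\dot A}^2\le-\frac{d}{dt}\cL$,
\[
\frac1T\int_{t_0}^{t_0+T}\norm{(Y-f_\theta)f_\theta^\top}^2\,dt\le\varepsilon\int_{t_0}^{t_0+T}\norm{\dot A}^2\,dt\le\frac\varepsilon2(\norm Y+\varepsilon)^2.
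\]
Letting $\varepsilon\to0$ gives $\int_0^1\norm{(Y-F)F^\top}^2ds=0$, and orthogonality follows by continuity. Descent is preserved under uniform limits.\hfill$\square$

\subsection{Reduction to Rank-One Branches}
Put $P=K+2$. Consider a data set of $n'$ examples with normalized label matrix $Y'$, and let $X_1,\dots,X_P\in\R^{d\times n'}$. For $\alpha>0$, give example $i$ the input
\begin{equation}\label{eq:input}
x(l)=\frac{2\alpha^2\sqrt{n'}}{Ng'(0)}\sum_{p=1}^P\cos\Big(\frac{2\pi pl}N\Big)X_pe_i .
\end{equation}
Since $2P<N$, the vectors $\sqrt{2/N}\cos(2\pi p\,\cdot/N)$ and $\sqrt{2/N}\sin(2\pi p\,\cdot/N)$, $1\le p\le P$, are orthonormal. Let $U_p\in\R^{K\times2m}$ collect the cosine coefficients and the negated sine coefficients of $A$ at frequency $p$. Let $V_p\in\R^{2m\times d}$ collect the cosine and sine coefficients of $W$. These are part of an orthonormal coordinate system for $\theta$. If $g$ is replaced by its linearization at $0$, the addition formula for the cosine shows that the prediction matrix is $\alpha^2\sum_pU_pV_pX_p$.

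We compare the CNN with the \emph{rank-one flow}, which is the gradient flow of
\[
\tfrac12\Big\lVert\sum_{p=1}^Pa_pw_p^\top X_p-Y'\Big\rVert^2,\qquad a_p\in\R^K,\quad w_p\in\R^d.
\]
We call the $p$th term a \emph{branch}. A solution is \emph{balanced} if $\norm{a_p}=\norm{w_p}$ for every $p$.

\begin{lemma}[Small inputs]\label{lem:small}
Suppose that the matrices $C_p=Y'X_p^\top$ have the same largest singular value $\ell>0$, and that it is simple for each $p$, with left and right singular vectors $l_p$ and $l_p'$. Fix $\theta_0$, and put $s_p=\frac12(U_p(0)^\top l_p+V_p(0)l'_p)$ and $\tau_\alpha=\ell^{-1}\log(1/\alpha)$. The rank-one flow has a unique solution on $\R$ with
\[
e^{-\ell\tau}(a_p,w_p)(\tau)\to\norm{s_p}(l_p,l'_p)\qquad\text{as }\tau\to-\infty.
\]
This solution is balanced. Moreover, for every $\tau_1$:
\begin{itemize}
\item[(a)] As $\alpha\to0$, the CNN at time $\alpha^{-2}(\tau_\alpha+\tau)$ satisfies $f_\theta-\sum_pa_pw_p^\top X_p\to0$ and $\alpha^2\norm\theta^2-\sum_p(\norm{a_p}^2+\norm{w_p}^2)\to0$, uniformly for $-\tau_\alpha\le\tau\le\tau_1$.
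\item[(b)] Among tuples $(X_p)$ that satisfy the hypothesis with the same $\ell$, the matrices $a_pw_p^\top$ depend continuously on $(X_p)$, uniformly for $\tau\le\tau_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $z=\alpha\theta$ and measure time in units of $\alpha^{-2}$. By Taylor's theorem for $g$, on bounded sets of $z$ the predictions are $f^0(z)+O(\alpha\norm z^3)$ and their Jacobian is $Df^0(z)+O(\alpha\norm z^2)$. Here $f^0(z)=\sum_pU_pV_pX_p$, with $U_p,V_p$ now denoting coordinates of $z$. Hence
\[
\dot z=Hz+Q(z)+O(\alpha\norm z^2),\qquad z(0)=\alpha\theta_0.
\]
The symmetric operator $H$ maps $(U_p,V_p)$ to $(C_pV_p^\top,U_p^\top C_p)$ and vanishes on the remaining coordinates. The map $Q=-\frac12\nabla\norm{f^0}^2$ is cubic, and $\langle z,Q(z)\rangle\le0$. The largest eigenvalue of $H$ is $\ell$. If $\Pi$ projects onto its eigenspace, then $\Pi\theta_0$ has coordinates $(l_ps_p^\top,s_pl_p'^\top)$.

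While $z$ stays bounded, $\frac{d}{d\tau}\norm z\le(\ell+O(\alpha))\norm z$. Since $\alpha\tau_\alpha\to0$, the function $\hat z_\alpha(\tau)=e^{-\ell\tau}z(\tau_\alpha+\tau)$ is therefore bounded by $2\norm{\theta_0}$ on $[-\tau_\alpha,\tau_1]$ for small $\alpha$. It satisfies
\[
\hat z_\alpha(\tau)=e^{(H-\ell)(\tau+\tau_\alpha)}\theta_0+\int_{-\tau_\alpha}^\tau e^{(H-\ell)(\tau-u)}e^{2\ell u}Q(\hat z_\alpha(u))\,du+O(\alpha).
\]
The limiting equation is
\begin{equation}\label{eq:volterra}
\hat z(\tau)=\Pi\theta_0+\int_{-\infty}^\tau e^{(H-\ell)(\tau-u)}e^{2\ell u}Q(\hat z(u))\,du .
\end{equation}
Its bounded solutions correspond to the solutions $z=e^{\ell\tau}\hat z$ of $\dot z=Hz+Q(z)$ with $\hat z(-\infty)=\Pi\theta_0$. The operators $e^{(H-\ell)(\tau-u)}$ have norm at most one. By the contraction principle, \eqref{eq:volterra} has a unique bounded solution for very negative $\tau$. This solution extends to $\R$ because $\frac d{d\tau}\norm z\le\ell\norm z$.

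Let $\Delta=\norm{\hat z_\alpha-\hat z}$, and let $\ell'>0$ be the spectral gap of $H$ below $\ell$. Then
\[
\Delta(\tau)\le Ce^{-\ell'(\tau+\tau_\alpha)}+C\alpha+C\int_{-\tau_\alpha}^\tau e^{2\ell u}\Delta(u)\,du .
\]
The weight $e^{2\ell u}$ is integrable at $-\infty$. Gr\"onwall's inequality and dominated convergence thus give $\Delta\to0$ locally uniformly. As $\Delta$ is bounded, $e^{\ell\tau}\Delta(\tau)\to0$ uniformly on $[-\tau_\alpha,\tau_1]$. The same comparison between two copies of \eqref{eq:volterra} gives continuity in $(X_p)$, because $H$, $Q$ and $\Pi$ are continuous in $(X_p)$ under the hypothesis of (b).

Finally, write $s_p=\norm{s_p}\hat s_p$ with $\hat s_p$ a unit vector. Consider the subspace on which $U_p=a_p\hat s_p^\top$, $V_p=\hat s_pw_p^\top$ and the remaining coordinates vanish. It contains $\Pi\theta_0$ and is invariant under $H$ and $Q$, so it contains the solution of \eqref{eq:volterra}. On this subspace the equation is the rank-one flow. That flow conserves $\norm{a_p}^2-\norm{w_p}^2$, which tends to zero at $-\infty$.
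\end{proof}

\subsection{Construction of the Data}
Let $F$ be admissible with $F(1)\ne0$. We construct a rank-one flow that follows $F$. For now we allow extra examples, that is, extra columns, whose labels are zero or small. They are removed in Appendix~\ref{app:final}. Until then we double the speed of time, so that $\theta=(a_p,w_p)_p$ follows $\dot\theta=-\nabla L$, where $L$ is the squared error.

\paragraph*{Step 1: Smoothing the curve.} Let $b_j(\xi)=\binom{J}{j}\xi^j(1-\xi)^{J-j}$ and $F_j=F(j/J)$ for $0\le j\le J$. Define
\[
\bar F=\sum_jb_jF_j,\qquad G=\big[\bar F,\ \sqrt{b_0}(F_0-\bar F),\ \dots,\ \sqrt{b_J}(F_J-\bar F)\big],\qquad \hat Y=[Y,0].
\]
The curve $G$ is continuous on $[0,1]$ and smooth on $(0,1)$. We have
\[
\norm{G(\xi)-[F(\xi),0]}^2=\sum_jb_j(\xi)\norm{F_j-F(\xi)}^2,
\]
which tends to zero uniformly as $J\to\infty$. Orthogonality gives $\hat YG^\top=\sum_jb_jF_jF_j^\top=GG^\top$. With $\gamma=\norm G^2=\sum_jb_j\norm{F_j}^2$, it follows that
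\begin{equation}\label{eq:pyth}
\norm{SG(\xi)-\hat Y}^2=\norm Y^2-\gamma(\xi)+\norm{(S-I)G(\xi)}^2\qquad\text{for all }S\in\R^{K\times K}.
\end{equation}
The sequence $\norm{F_j}^2$ starts at zero, is nondecreasing and is not constant. Hence $\gamma(0)=0$, and $\gamma'>0$ on $(0,1)$.

\paragraph*{Step 2: Coordinates for the output directions.} For $M$ near $I$ with $\tr M=K$, for $\chi\in\R$ and for $\zeta=(\zeta_3,\dots,\zeta_K)$, put
\[
u_p=Me_p\quad(p\le K),\qquad u_{K+1}=\sum_{p\le K}u_p,\qquad u_{K+2}=u_1+\chi u_2+\sum_{p=3}^K\zeta_pu_p .
\]
The lines spanned by $u_1,\dots,u_{K+1}$ determine $M$ smoothly, and the last line then determines $\chi$ and $\zeta$. Thus $\Theta=(M-I,\chi,\zeta)$ is a smooth chart on the $P$-tuples of lines in $\R^K$.

Let $q_p$ be the unit vector along $u_p$ at $\Theta=0$. The function
\[
R(M,\chi,\zeta)=\sum_p\sin^2\angle(u_p,q_p)
\]
has a nondegenerate minimum at $\Theta=0$, with value zero. We can therefore fix $c_R>0$ and $0<\rho\le1/10$ such that, for $\norm\Theta\le2\rho$,
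\begin{equation}\label{eq:R}
R\ge c_R\norm\Theta^2,\qquad\langle\Theta,\nabla R\rangle\ge R,\qquad\cos\angle(u_p,q_p)>\tfrac12 .
\end{equation}

\paragraph*{Step 3: Parameters.} Given $\ell\in(0,1)$, fix $\xi_0\in(0,\ell/4)$ with
\begin{equation}\label{eq:xi0}
2\gamma(\xi_0)<\ell^2\min\{c_R\rho^2,1/4\},
\end{equation}
and let $\mathcal I=[\xi_0/2,1-\xi_0/2]$. On $\mathcal I$, both $\gamma$ and $\gamma'$ are bounded away from zero. For a small $\delta>0$, put
\[
\chi=\delta(\xi-\xi_0),\qquad T_*=\delta^{-8},\qquad\omega(\xi)=\int_{\xi_0}^\xi\sqrt{T_*\gamma'(u)}\,du .
\]
By the Weierstrass theorem, we can choose polynomials $\sum_{j=0}^DG_j\chi^j$, $\sum_{j=0}^DP_{+,j}\chi^j$ and $\sum_{j=0}^DP_{-,j}\chi^j$, with $D\ge1$, that approximate $G$, $\cos\omega$ and $\sin\omega$ in $C^1(\mathcal I)$ as functions of $\xi$. Below we also use a large stiffness $\kappa$ and a small mass $\mu$.

The order of these choices matters. The symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$, with $G$, $\ell$ and $\xi_0$ fixed. After $\delta$ we choose the polynomials, then $\kappa$, then $\mu$. A quantity is \emph{negligible} if these later choices make it as small as we wish for each fixed $\delta$.

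\paragraph*{Step 4: Rows and columns.} We write each row of $X_p$ as $x_i/\mu_i$, where $x_i$ is a row vector and $\mu_i>0$ is its \emph{mass}. When $B_p=a_pw_p^\top$ has range spanned by $u_p$, we write the corresponding column of $B_p$ as $\mu_iv_iu_p$, with $v_i\in\R$. The prediction matrix is then $\sum_iv_iu_{p(i)}x_i$, where $p(i)$ is the branch of row $i$. In these variables the masses affect the metric but not the loss.

We introduce one row for each of the following variables. The first index gives the branch, and $v_+$ and $v_-$ belong to branch $1$:
\[
v_p\ \ (p\le P),\qquad v_{p,j}\ \ (p\le K+1,\ 0\le j\le D),\qquad v'_{p,j}\ \ (p\in\{3,\dots,K\}\cup\{P\},\ 0\le j<D),\qquad v_\pm .
\]
The next table defines the vectors $x_i$ by listing the prediction on each column.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Columns & Prediction & Label\\
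\midrule
starter $p$ \ ($p\le P$) & $v_pu_p$ & $\ell q_p$\\
link $j$ \ ($0\le j\le D$) & $\sqrt\kappa\,\big(\sum_{p\le K}v_{p,j}u_p-v_{K+1,j}u_{K+1}\big)$ & $0$\\
shift $j$ \ ($0\le j<D$) & $\sqrt\kappa\,\big(v_{1,j}u_1+v_{2,j+1}u_2+\sum_{p=3}^Kv'_{p,j}u_p-v'_{P,j}u_P\big)$ & $0$\\
clock $\pm$ & $\sqrt\kappa\,\big(v_\pm-\sum_jP_{\pm,j}v_{1,j}\big)u_1$ & $0$\\
main block & $\sum_{p\le K}\sum_jv_{p,j}\,u_p\,e_p^\top G_j$ & $\hat Y$\\
\bottomrule
\end{tabular}
\end{center}
The rows of $v_+$ and $v_-$ have mass $1$. The starter rows have arbitrary masses in $(0,\mu]$. All other rows have mass $\mu$. We pad the $X_p$ with zero rows to a common height $d$. The weights on these rows stay zero in the solutions of Lemma~\ref{lem:small}, and we ignore them.

\paragraph*{Step 5: Solving the constraints.} Let $h$ collect the link and shift predictions divided by $\sqrt\kappa$, together with the two numbers $\norm{u_1}(v_\pm-\sum_jP_{\pm,j}v_{1,j})$. The link, shift and clock columns then contribute $\kappa\norm h^2$ to $L$. In the basis $u_1,\dots,u_K$, link $j$ has coordinates $v_{p,j}-v_{K+1,j}$, and shift $j$ has coordinates
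\[
v_{1,j}-v'_{P,j},\qquad v_{2,j+1}-\chi v'_{P,j},\qquad v'_{p,j}-\zeta_pv'_{P,j}\quad(3\le p\le K).
\]
Given $c:=v_{1,0}$ and $h$, we can solve these equations in the order link $0$, shift $0$, link $1$, shift $1$, and so on, and then solve for $v_\pm$. Hence, for fixed $\Theta$, the non-starter variables are an invertible linear function of $(c,h)$. This function is smooth in $\Theta$ and does not involve $\kappa$. When $h=0$ it gives
\begin{equation}\label{eq:powers}
v_{p,j}=v'_{P,j}=c\chi^j,\qquad v_\pm=c\sum_jP_{\pm,j}\chi^j,\qquad\text{main block}=cM\sum_jG_j\chi^j .
\end{equation}
We also replace $v_p$ by $r_p=v_p\norm{u_p}-\ell\cos\angle(u_p,q_p)$. The starter columns then contribute $\norm r^2+\ell^2R$ to $L$.

Thus $(M,\xi,\zeta,c,r,h)$ are smooth coordinates on an open set of tuples $(B_p)$ of rank-one matrices. We work in the compact box
\[
\cB=\big\{\norm{(M-I,\zeta)}\le\rho,\quad\xi\in\mathcal I,\quad|c|\le4,\quad\norm r\le\ell/2,\quad\kappa\norm h^2\le1\big\}.
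\]
On $\cB$ every $B_p$ is nonzero, since $v_p>0$ by \eqref{eq:R}. Let $\cU$ be the set of interior points of $\cB$ with $|c|<\delta^3$ and $L<\norm Y^2+\delta^3$. It is a neighborhood of the \emph{base point}, at which the starter columns are fitted exactly and all non-starter variables vanish. In the coordinates above, $\cU$ does not depend on the masses.

\subsection{Dynamics Along the Valley}
\begin{proposition}\label{prop:design}
Let $\varepsilon>0$. For large $J$ and every sufficiently small $\ell$, the remaining parameters and $T>0$ can be chosen so that the following holds. Every balanced solution that starts in $\cU$ has a time $t_0$ such that:
\begin{itemize}
\item its prediction has norm at most $\varepsilon$ until $t_0$;
\item for all $s\in[0,1]$, its prediction at time $t_0+sT$ is within $\varepsilon$ of $F(s)$, extended by zero to the extra columns, and $\norm{\theta(t_0+sT)}^2\le\varepsilon T$.
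\end{itemize}
\end{proposition}

We measure the height above the floor of the valley by
\[
E=\norm{(cM-I)G(\xi)}^2+\ell^2R(M,0,\zeta)+\norm r^2+\kappa\norm h^2 .
\]

\begin{lemma}\label{lem:est}
At balanced points of $\cB$, the following hold for small $\delta$.
\begin{itemize}
\item[(i)] $L=\norm Y^2-\gamma(\xi)+E+O(\delta)$.
\item[(ii)] If $c\le\delta^3$ and $L\le\norm Y^2+\delta^3$, then $\xi=\xi_0+O(\sqrt\delta)$.
\item[(iii)] If $E\ge\sqrt\delta$, then $\nabla L\ne0$. If also $c\ge\delta^3$, then $1/\norm{\nabla L}=O(\delta^{-3/2})$.
\item[(iv)] On $\{c\ge\delta^3\}$ there is a smooth function $\tilde\xi=\xi+O(\delta)$ such that, along the flow,
\[
\norm{\dot\theta}^2\ge(1-o(1))\,c\norm{u_1}\,T_*\gamma'(\tilde\xi)\,(d\tilde\xi/dt)^2 .
\]
\item[(v)] If $E\le2\sqrt\delta$, then $c=1+o(1)$, $M=I+o(1)$ and $\norm{\nabla L}^2\ge(1-o(1))\gamma'(\tilde\xi)/T_*$.
\end{itemize}
\end{lemma}
\begin{proof}
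We use the coordinate vector fields $\partial_c$ and $\partial_\xi$, and the field
\[
Z=c(c-1)\partial_c+(M-I)\cdot\partial_M+\zeta\cdot\partial_\zeta+r\cdot\partial_r+h\cdot\partial_h .
\]
On $\cB$ we have $\norm h\le\kappa^{-1/2}$. By \eqref{eq:powers}, the main block therefore equals $cMG(\xi)$, and
\begin{equation}\label{eq:clock}
(v_+,v_-)=c\,(\cos\omega(\xi),\sin\omega(\xi)),
\end{equation}
up to errors that are negligible together with their derivatives along the three fields. Up to an error of the same kind,
\begin{equation}\label{eq:L}
L=\norm Y^2+c^2\norm{MG}^2-2c\tr(MGG^\top)+\ell^2R(M,\chi,\zeta)+\norm r^2+\kappa\norm h^2 .
\end{equation}
Since $\rho\le1/10$, we have $\norm{MG}^2\le1.21\gamma$ and $0.9\gamma\le\tr(MGG^\top)\le1.1\gamma$.

\smallskip\noindent\emph{Parts (i) and (ii).} Part (i) follows from \eqref{eq:pyth}, \eqref{eq:L} and $\chi=\delta(\xi-\xi_0)$. Its error term remains $O(\delta)$ after differentiation along the three fields. Under the hypotheses of (ii), \eqref{eq:L} gives $R(M,\chi,\zeta)=O(\delta^3)$. By \eqref{eq:R}, $\delta^2(\xi-\xi_0)^2=O(\delta^3)$.

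\smallskip\noindent\emph{Lengths of the three fields.} A tangent vector at $B_p=a_pw_p^\top$ can be written as $\dot B_p=\dot a_pw_p^\top+a_p\dot w_p^\top$ with $\dot a_p\perp a_p$. At a balanced point, $\norm{\dot B_p}^2=\norm{B_p}(\norm{\dot a_p}^2+\norm{\dot w_p}^2)$. Hence every vector field $X$ satisfies
\begin{equation}\label{eq:slope}
|XL|\le\norm{\nabla L}\,\len(X),\qquad\text{where }\len(X)^2=\sum_p\frac{\norm{XB_p}^2}{\norm{B_p}} .
\end{equation}
Suppose that $c\ge\delta^3$. Each branch has a variable of mass $\mu$, namely $v_{p,0}$ or $v'_{P,0}$, that equals $c$ up to a negligible error. So $\norm{B_p}\ge\mu\delta^3/2$. Along the three fields, every column of mass at most $\mu$ has derivative at most $C'\mu$, where $C'$ is independent of the masses. Such columns therefore contribute negligibly to the lengths. Only the columns $v_+u_1$ and $v_-u_1$ of $B_1$ remain. From \eqref{eq:clock} we obtain $\norm{B_1}=(1+o(1))c\norm{u_1}$ and
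\begin{equation}\label{eq:len}
\len(\partial_c)^2=O(1/c),\qquad\len(Z)^2=O(1/c),\qquad\len(\partial_\xi)^2=(1+o(1))\,c\norm{u_1}\,T_*\gamma'(\xi).
\end{equation}
The first two bounds do not involve $T_*$, because $\partial_c$ and $Z$ leave $\xi$ fixed.

\smallskip\noindent\emph{Part (iii).} If $c\le1/2$, then \eqref{eq:L} gives $\partial_cL\le-\gamma/2$. Suppose that $c\ge1/2$. Since $Z(cM)=c(cM-I)$, \eqref{eq:R} gives
\[
ZE\ge2c\norm{(cM-I)G}^2+\ell^2R(M,0,\zeta)+2\norm r^2+2\kappa\norm h^2\ge E.
\]
Thus $ZL\ge\sqrt\delta-O(\delta)$. In both cases the claims follow from \eqref{eq:slope} and \eqref{eq:len}.

\smallskip\noindent\emph{Part (iv).} Let $\tilde\omega$ be the polar angle of $(v_+,v_-)$ nearest to $\omega(\xi)$, and put $\tilde\xi=\omega^{-1}(\tilde\omega)$. By \eqref{eq:clock}, $\tilde\xi-\xi$ is negligible. The two entries of $w_1$ that correspond to $v_\pm$ form a multiple of $(v_+,v_-)$. Their squared norm is
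\[
\norm{u_1}^2(v_+^2+v_-^2)/\norm{B_1}=(1+o(1))c\norm{u_1}.
\]
The speed of a planar vector is at least its norm times its angular speed. Since $\omega'^2=T_*\gamma'$, this proves (iv).

\smallskip\noindent\emph{Part (v).} By \eqref{eq:R}, $M=I+o(1)$. As $\norm G$ is bounded below, it follows that $c=1+o(1)$. Therefore
\[
\partial_\xi L=-\gamma'+2\langle(cM-I)G,(cM-I)G'\rangle+O(\delta)=-\gamma'+o(1).
\]
Now apply \eqref{eq:slope} and \eqref{eq:len}.
\end{proof}

\noindent{\it Proof of Proposition~\ref{prop:design}.} We first show that $\xi$ is nearly frozen away from the floor:
\begin{equation}\label{eq:frozen}
\text{on a time interval spent in }\cB\cap\{c\ge\delta^3,\ E\ge\sqrt\delta\},\quad\xi\text{ changes by }O(\delta).
\end{equation}
Indeed, $\int\norm{\nabla L}^2dt=O(1)$, so by (iii) the path of $\theta$ has length $O(\delta^{-3/2})$ on such an interval. By (iv), $\tilde\xi$ changes by $O(\delta^{-3}T_*^{-1/2})=O(\delta)$.

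\paragraph*{Phase 1: Reaching the floor.} At the start, $E=\gamma(\xi_0)+o(1)$ by (i), (ii) and \eqref{eq:L}. Let $t_0$ be the first time at which $E=\sqrt\delta$ or the solution meets the boundary of $\cB$.

We claim that $\xi=\xi_0+o(1)$ until $t_0$. When $c\le\delta^3$ this is (ii). Otherwise, go back to the last time at which $c=\delta^3$ and apply \eqref{eq:frozen}. By (i) and the decrease of $L$, it follows that $E\le\gamma(\xi_0)+o(1)$ until $t_0$.

This excludes every face of $\cB$. The faces $\norm{(M-I,\zeta)}=\rho$, $\norm r=\ell/2$ and $\kappa\norm h^2=1$ would give $E>2\gamma(\xi_0)$, by \eqref{eq:xi0}. The faces $|c|=4$ would give $E\ge(3-0.4)^2\gamma(\xi)$. By (iii) and compactness, $\norm{\nabla L}$ is bounded below on the balanced points of $\cB\cap\{E\ge\sqrt\delta\}$. Hence $t_0$ is finite and $E(t_0)=\sqrt\delta$. Until $t_0$, the bound on $E$ and \eqref{eq:xi0} show that the prediction has norm at most $C_K\ell$, where $C_K$ depends only on $K$.

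\paragraph*{Phase 2: Staying on the floor.} After $t_0$, we have $E<2\sqrt\delta$ as long as the solution stays in $\cB$. Otherwise there is an interval on which $E$ stays in $[\sqrt\delta,2\sqrt\delta]$ and passes from the lower value to the upper one. On it $c=1+o(1)$ by (v), so $\xi$ changes by $O(\delta)$ by \eqref{eq:frozen}. Since $L$ decreases, (i) shows that $E$ increases by at most $O(\delta)$, a contradiction. In particular, the solution can leave $\cB$ only when $\xi$ reaches an endpoint of $\mathcal I$.

\paragraph*{Phase 3: The schedule.} Put $T=(1-2\xi_0)T_*$. Let $t\in[t_0,t_0+T]$ be a time up to which the solution has stayed in $\cB$, and write $\tilde\xi'=d\tilde\xi/dt$. By (i) and Phase 2,
\[
L(t_0)-L(t)=\int_{t_0}^t\gamma'(\tilde\xi)\,\tilde\xi'\,dt+o(1).
\]
By (iv) and (v), the same quantity equals
\[
\frac12\int_{t_0}^t\big(\norm{\dot\theta}^2+\norm{\nabla L}^2\big)\,dt\ \ge\ \frac{1-o(1)}2\int_{t_0}^t\gamma'(\tilde\xi)\Big(T_*\tilde\xi'^2+\frac1{T_*}\Big)dt .
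\]
Both expressions are $O(1)$. Subtracting and completing the square gives
\[
T_*\int_{t_0}^t\gamma'(\tilde\xi)\Big(\tilde\xi'-\frac1{T_*}\Big)^2dt=o(1).
\]
Since $\gamma'$ is bounded below, the Cauchy--Schwarz inequality yields
\[
\xi(t)=\xi_0+(t-t_0)/T_*+o(1).
\]
Thus $\xi$ stays in the interior of $\mathcal I$, and this formula holds on all of $[t_0,t_0+T]$.

At time $t_0+sT$ we have $|\xi-s|\le\xi_0+o(1)\le\ell$. The main block equals $G(\xi)+o(1)$. The link, shift and clock predictions are $o(1)$, and the starter predictions have norm at most $C_K\ell$. Finally, $\norm\theta^2=2\sum_p\norm{B_p}=O(1)=o(T)$. Taking $J$ large, then $\ell$ small, then $\delta$ small completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}
If $F(1)=0$, then $F\equiv0$, and zero inputs with a large $T$ suffice. Assume that $F(1)\ne0$.

\paragraph*{Step 1: Restoring the labels.} Fix a small angle $\vartheta>0$. The curve $F\cos\vartheta$ is admissible for the labels $Y\cos\vartheta$. Apply Proposition~\ref{prop:design} to it with accuracy $\varepsilon/4$, taking $\ell$ so small that
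\[
\Sigma_0=\sin^2\vartheta\,YY^\top-\ell^2\sum_pq_pq_p^\top\succeq0 .
\]
Append $K$ columns with labels $\Sigma_0^{1/2}$, and then columns with zero labels, until the number of columns is a multiple $kn$ of $n$. Let every $X_p$ vanish on these new columns, so that they do not affect the flow.

The label matrix is now $[Y\cos\vartheta,Y_1]$, where $Y_1Y_1^\top=\sin^2\vartheta\,YY^\top$. We can write
\[
[Y,0]=(YY^\top)^{1/2}O_0,\qquad[Y\cos\vartheta,Y_1]=(YY^\top)^{1/2}(O_0\cos\vartheta+O_1\sin\vartheta),
\]
where the $2K$ rows of $O_0$ and $O_1$ are orthonormal. A rotation by $\vartheta$ in $K$ orthogonal planes takes the label matrix to $[Y,0]$. It moves each predictor by at most $\vartheta$ times its norm. A second orthogonal map of $\R^{kn}$ takes every matrix $[F',0]$, with $F'\in\R^{K\times n}$, to the predictor that repeats $F'$ on all $k$ copies.

Apply both maps to the rows of every $X_p$. This changes neither the rank-one flow nor the matrices $C_p$. We obtain a data set with labels $Y$ on which, for small $\vartheta$, Proposition~\ref{prop:design} holds for $F$ with accuracy $\varepsilon/2$.

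\paragraph*{Step 2: Entering $\cU$.} For small $\nu>0$, give starter $p$ the mass $\nu/\lambda_p$, with $\lambda_p$ near $1$. Then multiply every $X_p$ by $\nu$. This rescales $\norm\theta^2$ and time by the same factor $1/\nu$, so the conclusions of Proposition~\ref{prop:design} are preserved. The starter row of $X_p$ is now $\lambda_p$ times a fixed unit vector, and all other rows are $O(\nu)$.

Consequently, $C_p$ has one column equal to $\lambda_p\ell q_p$, and its other columns are $O(\nu)$. By the intermediate value theorem, we can choose $\lambda_p=1+O(\nu)$ so that the largest singular value of $C_p$ is exactly $\ell$. This singular value is simple. Lemma~\ref{lem:small} therefore applies for all small $\nu\ge0$.

At $\nu=0$ the branches decouple. The solution of Lemma~\ref{lem:small} has $a_p=\bar a_pq_p$, and $w_p$ is $\bar a_p$ times the starter coordinate vector, where $\dot{\bar a}_p=\bar a_p(\ell-\bar a_p^2)$. Almost surely every $s_p$ is nonzero, and then each $\bar a_p^2$ increases from $0$ to $\ell$. Fix such a $\theta_0$, and a time $\tau_b$ at which all $\bar a_p^2$ are sufficiently close to $\ell$.

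Now use Lemma~\ref{lem:small}(b). As $\nu\to0$, the directions and starter variables at time $\tau_b$ converge to their values at $\nu=0$. Every other variable tends to zero, because $v_iu_p=(\nu/\mu_i)a_pw_{p,i}$. Hence, for all small $\nu$, the solution lies in $\cU$ at time $\tau_b$, and its prediction has norm at most $2\ell\sqrt P\le\varepsilon/2$ until then. We fix $\nu>0$ so that this holds with probability at least $1-\varepsilon/3$.

\paragraph*{Step 3: Returning to the CNN.} On this event, Proposition~\ref{prop:design} applies from time $\tau_b$. It gives the required behavior of the rank-one flow, with accuracy $\varepsilon/2$, up to a finite time $\tau_1$. The length $T$ of the window does not depend on $\theta_0$.

By Lemma~\ref{lem:small}(a), for each $\theta_0$ in the event and all small $\alpha$, the CNN on the inputs \eqref{eq:input} satisfies both conclusions of the theorem with accuracy $3\varepsilon/4$, on a window of length $T/\alpha^2$. We fix $\alpha$ so that this holds with probability at least $1-2\varepsilon/3$.

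Finally, $\nabla\cL$ is locally Lipschitz. As $\eta\to0$, GD therefore converges to \eqref{GF} uniformly on bounded time intervals, for each $\theta_0$. The conclusions thus hold for GD with probability at least $1-\varepsilon$ once $\eta$ is small.\hfill$\square$

\section{Proofs for Applications}
For $F\in\cT$, put $\Gamma=FF^\top$ and $\Sigma=YY^\top$. Then $FY^\top=YF^\top=\Gamma$ and $\Sigma-\Gamma=(Y-F)(Y-F)^\top$, so $0\preceq\Gamma\preceq\Sigma$.

\subsection{Proof of Theorem~\ref{thm:ack}}
Write $Y=\sum_i\sigma_iu_iv_i^\top$. For $F\in\cT$ we have $\sigma_i\beta_i=u_i^\top FY^\top u_i=u_i^\top\Gamma u_i\in[0,\sigma_i^2]$, and $\sum_i\sigma_i\beta_i=\norm F^2$. Together with Proposition~\ref{prop:laws}, this gives \eqref{eq:box}.

Conversely, let $\beta$ satisfy \eqref{eq:box}. For a small $\vartheta>0$, put $\tilde\beta_i(s)=(1-\vartheta)\beta_i(s)+\vartheta s\sigma_i/(i+1)$. Choose orthonormal vectors $v'_1,\dots,v'_K$ that are orthogonal to every $v_i$, and define
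\[
F(s)=\sum_iu_i\Big(\tilde\beta_iv_i+\sqrt{\tilde\beta_i(\sigma_i-\tilde\beta_i)}\;v_i'\Big)^{\!\top}.
\]
Then $YF^\top=FF^\top=\sum_i\sigma_i\tilde\beta_iu_iu_i^\top$, so $F$ is admissible. Also, $\langle F(s),u_iv_i^\top\rangle=\tilde\beta_i(s)$.

The squared singular values $\sigma_i\tilde\beta_i(1)$ of $F(1)$ are positive and strictly decreasing in $i$. As $\vartheta\to0$, the matrix $F(1)$ tends to $Y$, and its basis functions tend to $u_iv_i^\top$. The basis functions of any predictor $f$ are $\hat u_i\hat u_i^\top f/\hat\sigma_i$, where $(\hat\sigma_i^2,\hat u_i)$ are the eigenpairs of the $K\times K$ matrix $ff^\top$. They are therefore continuous at $f=F(1)$, uniformly in the number of examples. Fix a small $\vartheta$, and apply Theorem~\ref{thm:main} to $F$ with sufficiently high accuracy.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:order}}
Decompose $F\in\cT$ along the row space of $Y$, as $F=\Gamma\Sigma^{-1}Y+F_\perp$. Then $F_\perp F_\perp^\top=\Gamma-\Gamma\Sigma^{-1}\Gamma$. The polar decomposition gives
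\[
F=\Gamma\Sigma^{-1}Y+(\Gamma-\Gamma\Sigma^{-1}\Gamma)^{1/2}O,
\]
where the $K$ rows of $O$ are orthonormal and orthogonal to the rows of $Y$. Conversely, for every such $O$ and every $0\preceq\Gamma\preceq\Sigma$, this formula defines a point of $\cT$ with squared norm $\tr\Gamma$.

The matrices $O$ form a Stiefel manifold, which is path connected because $n-K>K$. Join consecutive points of the list $0,F_1,\dots,F_J,Y$ by moving $\Gamma$ linearly and $O$ continuously. The resulting curve is admissible, and Theorem~\ref{thm:main} applies.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nobasis}}
If $F_1,F_2\in\cT$ and the loss of $F_2$ is at most that of $F_1$, then Proposition~\ref{prop:order} gives $\Phi(F_1)\le\Phi(F_2)$. This proves (a).

For (b), let $S$ contain half of the examples. The predictors $Y_S$ and $Y_{S^c}$ have the same loss, and $\norm{Y_S-Y_{S^c}}=1$. By Proposition~\ref{prop:order} and Theorem~\ref{thm:main}, we can arrange that the run moves from near $0$ to near $Y$, and that at some times $t_1<\dots<t_{J+1}$ it is alternately within $\varepsilon$ of $Y_S$ and of $Y_{S^c}$. The alternating sum
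\[
\Delta=\sum_{j=1}^J(-1)^j\big(f_{\theta(t_{j+1})}-f_{\theta(t_j)}\big)
\]
then has norm at least $J(1-2\varepsilon)\ge J/2$. For each basis function $\phi_i$, the total variation of its coefficient is at least $|\langle\Delta,\phi_i\rangle|$. Parseval's identity completes the proof.\hfill$\square$

\end{document}
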